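# ACCELERATED BREGMAN OPERATOR SPLITTING WITH BLOCKWISE PENALTIES: AN $O(1/K^2)$ RATE FOR SUMS OF NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Bregman operator splitting (BOS) and accelerated ADMM converge like $1/K^2$ in the smooth part of the objective, but only like $1/K$ in the nonsmooth part. We remove the $1/K$ term when the nonsmooth part is a sum of Euclidean norms $\sum_j c_j\|B_ju-b_j\|$, such as isotropic total variation. The scalar penalty is replaced by one small matrix per block, the inverse square root of a scaled barrier Hessian. Each iteration uses one gradient and one quadratic subproblem, which is a single reweighted linear system when the feasible set is affine. Given the number $K$ of iterations, a Lipschitz constant $L$ of the gradient, and bounds $R_j\ge\|B_ju^*-b_j\|$ at a solution $u^*$, the error is $O\big((L\|u_1-u^*\|^2+\sum_jc_jR_j)/K^2\big)$. The implied constant is large but absolute. The matrices $B_j$ are arbitrary, and no strong convexity or error bound is assumed. Under the same hypotheses, a class of scalar-penalty schemes that includes BOS with Barzilai–Borwein stepsizes cannot improve on $1/K$.

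*Key words and phrases.* Bregman operator splitting, accelerated ADMM, adaptive penalty, iteratively reweighted least squares, total variation.

## 1. Introduction

This paper concerns the convex composite problem

$$\min_{u\in U}\Big\{F(u):=H(u)+\sum_{j=1}^m c_j\|B_ju-b_j\|\Big\}.\tag{1.1}$$

Here $U\subseteq\mathbb R^n$ is closed and convex, $H:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $c_j>0$, $B_j\in\mathbb R^{d_j\times n}$ and $b_j\in\mathbb R^{d_j}$. The model case is total variation (TV) reconstruction,

$$F(u)=\tfrac12\|Au-f\|^2+c\sum_{j=1}^n\|(\nabla u)_j\|,\qquad L=\|A^TA\|.\tag{1.2}$$

Complex images are covered by separating real and imaginary parts.

Let $B$ and $b$ be obtained by stacking the blocks. BOS [22], or linearized ADMM, introduces a variable $z$ for $Bu-b$ and a multiplier $y$, and computes

$$u_{i+1}=\arg\min_{u\in U}\Big\{\langle\nabla H(u_i),u\rangle+\frac{\eta_i}2\|u-u_i\|^2+\langle y_i,Bu\rangle+\frac{\rho_i}2\|Bu-b-z_i\|^2\Big\}.\tag{1.3}$$

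It then updates $z$ and $y$ block by block. Barzilai–Borwein stepsizes with a line search were added in [3], and Nesterov acceleration in [17]. Chen, Li, Ouyang and Pasiliao [4] combined the two and allowed $U$ to be unbounded. With the penalty tuned, the error after $K$ iterations of these accelerated methods is of order

$$\frac{L\|u_1-u^*\|^2}{K^2}+\frac{\big(\sum_jc_j^2\big)^{1/2}\,\|B(u_1-u^*)\|}{K}.\tag{1.4}$$

The second term eventually dominates, so the overall order is the same as without acceleration.

Several lines of work bear on this term.

- A $1/K$ term is unavoidable in general for methods that only multiply by $B$ and $B^T$ [18]. That bound does not cover methods that solve linear systems involving $B$.
- Faster rates are known under strong convexity [8]. For conic polyhedral regularizers, Li and Wang [12] obtain the accelerated rate up to a logarithm, with constants that depend on a quadratic growth modulus of the instance.
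- Variable penalty matrices go back at least to [10], and their adaptive selection is studied in [13, 21, 23]. We know of no worst-case rate better than $1/K$ for (1.1) from this line of work without further assumptions.
- Interior point methods [16] solve $O(\sqrt m\log(1/\varepsilon))$ reweighted linear systems. Width-reduced reweighting [6, 5, 7] reaches relative accuracy $\varepsilon$ for sums of norms with $m^{1/3}\,\mathrm{poly}(1/\varepsilon,\log m)$ systems. Both counts grow with the number of blocks.

We show that the $1/K$ term disappears if each block chooses its own penalty matrix. Suppose that positive numbers $R_j$ are given, and that $u^*\in U$ satisfies

$$\|B_ju^*-b_j\|\le R_j,\qquad j=1,\dots,m.\tag{1.5}$$

Our algorithm keeps the form (1.3), with $\rho_i$ replaced by a block diagonal matrix, and its output satisfies

$$F(u^{ag}_{K+1})-F(u^*)\le\frac{9L\|u_1-u^*\|^2}{2K^2}+\frac{C\sum_jc_jR_j}{K^2}\tag{1.6}$$

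with an absolute constant $C$. For $H=0$ and affine $U$, an error of $\varepsilon\sum_jc_jR_j$ therefore costs $O(\varepsilon^{-1/2})$ weighted least squares problems, whatever $m$, $n$ and $B$ are. The corresponding counts are $O(1/\varepsilon)$ for ADMM and $O(\sqrt m\log(1/\varepsilon))$ for interior point methods. We also prove that scalar-penalty schemes such as those of [3, 4, 17] cannot achieve (1.6), however their stepsizes are selected.

The result has three limitations. First, (1.5) bounds every block, whereas (1.4) involves only a sum of squares. Second, the matrix of the subproblem changes at each iteration and cannot be inverted by a fast Fourier transform, so (1.6) counts subproblems rather than arithmetic operations. Third, our value $C=10^7$ is not optimized, and we make no claim about practical performance.

The outer iteration is the acceleration scheme of [1], in the form used in [4, 17]. The barrier calculus is from [16]. A barrier was used inside ADMM, with a scalar penalty, in [14], and the analysis of accelerated methods through weighted regret is developed in [20]. The new ingredients are the rule for the penalty matrices and the one-block inequality in Lemma 3.4.

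### 1.1 Outline of the paper

Section 2 states the algorithm. Section 3 proves (1.6) and the lower bound for scalar penalties. Section 4 gives applications, and Section 5 concludes.

### 1.2 Notation and terminologies

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=\langle x,Px\rangle$. On the open unit ball of $\mathbb R^d$ let $\xi(y)=1-\|y\|$ and $\Phi(y)=-\ln(1-\|y\|^2)$, so that

$$\nabla\Phi(y)=\frac{2y}{1-\|y\|^2},\qquad\nabla^2\Phi(y)=\frac{2I}{1-\|y\|^2}+\nabla\Phi(y)\nabla\Phi(y)^T.$$

Write $\|\cdot\|_y$ for the norm defined by $\nabla^2\Phi(y)$, and $\|\cdot\|_y^*$ for its dual norm. Direct computation gives

$$\|\nabla\Phi(y)\|\le\frac1{\xi(y)},\qquad\nabla^2\Phi(y)\preceq\frac{2I}{\xi(y)^2},\qquad\|\nabla\Phi(y)\|_y^*\le1.\tag{1.7}$$

The function $\Phi$ is self-concordant, so the following standard facts hold [15, Section 4.1]. If $r=\|h\|_y<1$, then $\|y+h\|<1$ and

$$(1-r)^2\nabla^2\Phi(y)\preceq\nabla^2\Phi(y+h)\preceq(1-r)^{-2}\nabla^2\Phi(y),\tag{1.8}$$

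$$\|\nabla\Phi(y+h)-\nabla\Phi(y)-\nabla^2\Phi(y)h\|^*_{y+h}\le\frac{r^2}{(1-r)^2}.\tag{1.9}$$

Whenever $y$ and $y+h$ are in the open ball,

$$\langle\nabla\Phi(y+h)-\nabla\Phi(y),h\rangle\ge\frac{\|h\|_y^2}{1+\|h\|_y}.\tag{1.10}$$

The ellipsoid $\{y+h:\|h\|_y\le1\}$ lies in the closed unit ball. Hence, for $\|h\|_y<1$ and all $w$,

$$\xi(y+h)\ge(1-\|h\|_y)\,\xi(y),\qquad\|w\|\ge\langle y,w\rangle+\|w\|_y^*.\tag{1.11}$$

## 2. Proposed Algorithm

We use the parameters

$$\alpha_i=\frac3{i+2},\qquad\theta_i=\frac{1-\alpha_i}{\alpha_i}=\frac{i-1}3,\qquad\eta_i=\frac{3LK}{i(i+1)},\qquad\mu_i=\Big(\frac{100}{\theta_i}\Big)^2,\tag{2.1}$$

where $\mu_i$ is needed only for $i>600$.

We first describe what a single block does, in units where $c_j=R_j=1$. At iteration $i$ it supplies a convex quadratic $q_i$, and then it is told its new residual $w_i$. It stores a multiplier $y_i$ and a momentum $p_i$.

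---

**Algorithm 1** Penalty rule for one block

For $i\le600$, supply $q_i(w)=\frac12\|w\|^2$. Set $y_{601}=p_{601}=0$.

**For** $i=601,602,\dots$

1. Set $z_i=\mu_i\nabla\Phi(y_i)$, $\ P_i=(\mu_i\nabla^2\Phi(y_i))^{-1/2}$ and $N_i=P_i+P_i^{-1}$. Supply
$$q_i(w)=\langle y_i-\theta_ip_i,w\rangle+\tfrac12\|w-z_i+\theta_ip_i\|_{P_i}^2 .$$

2. Receive $w_i$ and compute
$$g_i=\alpha_i(I+P_i^{-1})^{-1}(w_i-z_i+\theta_ip_i).$$
Split $g_i$ into its components in $\mathrm{span}\{y_i\}$ and in $y_i^\perp$. Project each component onto the ball of radius $6/\theta_i$, and let $v_i$ be the sum of the two results. Set $r_i=\|v_i\|/\sqrt{\mu_i}$.

3. Find $\tilde y_i$ in the open unit ball such that
$$\tilde y_i+\mu_i\nabla\Phi(\tilde y_i)=y_i+z_i+N_iv_i .$$

4. Let $y_{i+1}$ be the projection of $\tilde y_i$ onto the ball of radius $1-\mu_{i+1}$. Set $p_{i+1}=(1-3r_i-1/\theta_i)\,v_i$.

**EndFor**

---

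The matrix $P_i$ acts as a scalar on $\mathrm{span}\{y_i\}$ and as another scalar on $y_i^\perp$. The equation in step 3 has a unique solution, which is a nonnegative multiple of its right-hand side. Thus an update costs $O(d)$ operations and one scalar cubic equation. It replaces the shrinkage step of BOS.

---

**Algorithm 2** Accelerated BOS with blockwise penalties

Choose $K\ge1$, $R_1,\dots,R_m>0$ and $u_1\in U$. Set $u_1^{ag}=u_1$. Start one copy of Algorithm 1 for each block $j$, and denote its quadratics by $q_{i,j}$.

**For** $i=1,\dots,K$

1. Set $u_i^{md}=(1-\alpha_i)u_i^{ag}+\alpha_iu_i$.

2. Compute
$$u_{i+1}\in\arg\min_{u\in U}\Big\{\langle\nabla H(u_i^{md}),u\rangle+\frac{\eta_i}2\|u-u_i\|^2+\sum_{j=1}^mc_jR_j\,q_{i,j}\Big(\frac{B_ju-b_j}{R_j}\Big)\Big\}.\tag{2.2}$$

3. Pass $w_{i,j}=(B_ju_{i+1}-b_j)/R_j$ to copy $j$. Set $u_{i+1}^{ag}=(1-\alpha_i)u_i^{ag}+\alpha_iu_{i+1}$.

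**EndFor**

Output $u^{ag}_{K+1}$.

---

We assume that $L>0$, or else that $H=0$, $L=0$ and $U$ is affine. In either case (2.2) has a solution. For $U=\mathbb R^n$ it is a linear system with matrix

$$\eta_iI+\sum_j\frac{c_j}{R_j}B_j^TP_{i,j}B_j,$$

where $P_{i,j}=I$ for $i\le600$.

The pairs $(\mu\nabla\Phi(y),y)$ form the graph of the gradient of a smoothed norm. Newton's method for that function would use the weight $P_i^2$, while ADMM uses the weight $I$. Our penalty is their geometric mean. For a scalar block with $|z_i|\gg\mu_i$ it is approximately $\sqrt{\mu_i}/|z_i|$, which is the lagged diffusivity weight of [19] multiplied by a factor of order $1/i$.

## 3. Convergence analysis

Put

$$W_i=i(i+1)(i+2),\qquad a_i=\alpha_iW_i=3i(i+1),\qquad T_i=\theta_iW_i .$$

Then $W_{i-1}=(1-\alpha_i)W_i$ and $W_k=\sum_{i\le k}a_i$.

The first four lemmas concern one copy of Algorithm 1, driven by an *arbitrary* sequence $w_1,w_2,\dots$ in $\mathbb R^d$. When $i>600$ is fixed we omit it, and mark the index $i+1$ by a prime.

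By construction $\theta\ge200$, $\mu'\le\mu\le1/4$ and $\xi(y)\ge\mu$. Together with (1.7) and step 2, this gives

$$\|z\|\le1,\qquad\|P^{-1}\|\le\sqrt{2/\mu},\qquad r=\frac{\theta\|v\|}{100}\le\frac{6\sqrt2}{100}<0.085.\tag{3.1}$$

The first lemma bounds the changes made in steps 3 and 4.

**Lemma 3.1.** *Let $i>600$. Put*

$$y^+=y+Pv,\quad z^+=z+P^{-1}v,\quad\tilde z=\mu\nabla\Phi(\tilde y),\quad\delta_y=\|\tilde y\|-\|y'\|,\quad\delta_z=\|\tilde z\|-\|z'\|.$$

*Then $\|y^+\|<1$, and the following hold.*

(a) *$\|y^+-\tilde y\|=\|z^+-\tilde z\|\le2r\|v\|$.*

(b) *$0\le\delta_y\le2r\mu'$, $\quad0\le\delta_z\,\xi(y')\le\mu(6r+1/\theta)$, and $\ \delta_z\le7r+2/\theta$.*

(c) *$T'\|p'\|_{N'}^2\le T\|v\|_N^2$.*

*Proof.* Since $P^{-2}=\mu\nabla^2\Phi(y)$, we have $\|Pv\|_y=r<1$. Thus $\|y^+\|<1$, and

$$z^+=\mu\nabla\Phi(y)+\mu\nabla^2\Phi(y)(y^+-y).$$

(a) Step 3 says that $\tilde y+\tilde z=y^++z^+$. So $e:=y^+-\tilde y$ equals $\tilde z-z^+$, and

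$$e+\mu\big(\nabla\Phi(y^+)-\nabla\Phi(\tilde y)\big)=\mu\nabla\Phi(y^+)-z^+ .$$

Let $s=\|e\|_{y^+}$ and $\beta=r^2/(1-r)^2\le2r^2$. Take the inner product with $e$ and apply (1.9) and (1.10):

$$\|e\|^2+\frac{\mu s^2}{1+s}\le\mu\beta s .$$

Hence $s\le\beta/(1-\beta)=r^2/(1-2r)\le2r^2\le r$. Also $\|e\|\le\sqrt{\mu\beta s}\le2\sqrt\mu\,r^2=2r\|v\|$.

(b) Applying (1.11) twice gives

$$\xi(\tilde y)\ge(1-r)^2\xi(y)\ge(1-r)^2\mu'.$$

Therefore $\delta_y=\max\{\mu'-\xi(\tilde y),0\}\le2r\mu'$. Next,

$$\delta_z=\mu\big(\|\nabla\Phi(\tilde y)\|-\|\nabla\Phi(y')\|\big)+(\mu-\mu')\|\nabla\Phi(y')\|,$$

and both terms are nonnegative. The first vanishes unless $\delta_y>0$. In that case $\xi(y')=\mu'$, and by (1.7) the term is at most

$$\frac{2\mu\delta_y}{\xi(\tilde y)^2}\le\frac{4\mu r}{(1-r)^4\,\xi(y')}\le\frac{6\mu r}{\xi(y')}.$$

Since $\mu'/\mu=(1-1/i)^2$, we have $\mu-\mu'\le\mu/\theta$. So the second term is at most $\mu/(\theta\,\xi(y'))$. This proves the bound on $\delta_z\xi(y')$. The last bound follows from $\xi(y')\ge\mu'\ge\frac67\mu$.

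(c) By (1.7) and (b), $\|\tilde y-y'\|_{y'}\le\sqrt2\,\delta_y/\mu'\le3r$. Apply (1.8) to the pairs $(y,y^+)$, $(y^+,\tilde y)$ and $(y',\tilde y)$. As $(1-r)^2(1-3r)\ge1-5r$, we get

$$(1-5r)^2\nabla^2\Phi(y)\preceq\nabla^2\Phi(y')\preceq(1-5r)^{-2}\nabla^2\Phi(y).$$

The matrix square root preserves the semidefinite order, and inversion reverses it. Hence

$$N'\preceq\frac{i}{(i-1)(1-5r)}\,N .$$

Since $T'/T=(i+3)/(i-1)$, it remains to check that $x=3r+1/\theta$ satisfies

$$(1-x)^2\le(1-5r)\,\frac{i-1}{i}\cdot\frac{i-1}{i+3}.$$

The right-hand side is at least $1-5r-5/i\ge1-\frac53x$. This is at least $(1-x)^2$, because $0\le x\le\frac13$. $\square$

Now let $\lambda_i=\nabla q_i(w_i)$. Fix any $y^*,w^*$ in the closed unit ball and define

$$G(\lambda,w)=\langle\lambda-y^*,\,w-w^*\rangle,\qquad V_i=W_{i-1}\,G(y_i+p_i,\,z_i+p_i)+\frac{T_i}2\|p_i\|_{N_i}^2 .$$

The next lemma is the main step. Its error term stays bounded although the weights $a_i$ grow quadratically.

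**Lemma 3.2.** *For $i>600$,*

$$a_iG(\lambda_i,w_i)\ge V_{i+1}-V_i-\frac{28\,W_i\mu_i}{\theta_i}.\tag{3.2}$$

*Proof.* Form the averages

$$\hat y=(1-\alpha)(y+p)+\alpha\lambda,\qquad\hat z=(1-\alpha)(z+p)+\alpha w .$$

We have $\lambda=y-\theta p+P(w-z+\theta p)$ and $\alpha\theta=1-\alpha$. Thus $\hat z-z=\alpha(w-z+\theta p)$ and $\hat y-y=P(\hat z-z)$. By the definition of $g$,

$$\hat y=y+(I+P)g,\qquad\hat z=z+(I+P^{-1})g .$$

Expanding the inner products gives the identity

$$(1-\alpha)G(y+p,z+p)+\alpha G(\lambda,w)=G(\hat y,\hat z)+\theta\langle\hat y-y-p,\ \hat z-z-p\rangle .$$

The last inner product equals

$$\|g\|^2+\langle g-p,Ng\rangle+\|g-p\|^2,$$

which is at least $\|g\|^2+\frac12\|g\|_N^2-\frac12\|p\|_N^2$. Multiplying by $W_i$, we obtain

$$a_iG(\lambda,w)+V_i\ge W_i\Big[G(\hat y,\hat z)+\theta\|g\|^2+\frac\theta2\|g\|_N^2\Big].\tag{3.3}$$

We pass from $(\hat y,\hat z)$ to $(y'+p',z'+p')$ in three moves. By (3.1) and Lemma 3.1(a), the vectors $y^++v$, $z^++v$, $\tilde y+p'$ and $\tilde z+p'$ have norm at most $2$. They are therefore within distance $3$ of both $y^*$ and $w^*$.

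*First move: from $g$ to $v$.* Let $h=g-v$. Let $h^{(1)},h^{(2)}$ be its components in the two subspaces of step 2, on which $N$ acts as scalars $\nu_1,\nu_2\ge2$. Put $S=\sum_l\nu_l\|h^{(l)}\|$. Then

$$\|(I+P)h\|+\|(I+P^{-1})h\|\le\sum_l(2+\nu_l)\|h^{(l)}\|\le2S .$$

We have $\hat y=y^++v+(I+P)h$ and $\hat z=z^++v+(I+P^{-1})h$. Since $\langle(I+P)h,(I+P^{-1})h\rangle\ge0$, it follows that

$$G(\hat y,\hat z)\ge G(y^++v,z^++v)-6S .$$

If $h^{(l)}\ne0$, the corresponding components of $v$ and $g$ have lengths $6/\theta$ and $6/\theta+\|h^{(l)}\|$. Hence $\frac\theta2(\|g\|_N^2-\|v\|_N^2)\ge6S$. Also $\|g\|\ge\|v\|$. So (3.3) implies

$$a_iG(\lambda,w)+V_i\ge W_i\big[G(y^++v,z^++v)+\theta\|v\|^2\big]+\frac{T_i}2\|v\|_N^2.\tag{3.4}$$

*Second move: to $(\tilde y+p',\tilde z+p')$.* By Lemma 3.1(a) and step 4, each argument of $G$ changes by at most $(5r+1/\theta)\|v\|$. Therefore

$$G(\tilde y+p',\tilde z+p')-G(y^++v,z^++v)\le(30r+6/\theta)\|v\|.\tag{3.5}$$

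*Third move: to $(y'+p',z'+p')$.* The vectors $\tilde y,y',\tilde z,z'$ are nonnegative multiples of a common unit vector $\omega$. Hence

$$\begin{aligned}
G(y'+p',z'+p')-G(\tilde y+p',\tilde z+p')
&=\delta_z\langle y^*-y'-p',\omega\rangle+\delta_y\langle w^*-\tilde z-p',\omega\rangle\\
&\le\delta_z\big(\xi(y')+\|v\|\big)+\delta_y\big(1+\|v\|\big)\\
&\le\mu(8r+1/\theta)+(8r+2/\theta)\|v\|,
\end{aligned}\tag{3.6}$$

where the last line uses Lemma 3.1(b).

Add the right-hand sides of (3.5) and (3.6), and substitute $r=\theta\|v\|/100$, $\mu r=\sqrt\mu\|v\|$ and $1/\theta=\sqrt\mu/100$. The sum is

$$0.38\,\theta\|v\|^2+8.08\sqrt\mu\,\|v\|+\frac\mu\theta\ \le\ \theta\|v\|^2+\frac{28\mu}\theta,$$

because $8.08\sqrt\mu\,\|v\|\le0.62\,\theta\|v\|^2+27\mu/\theta$. Inserting this into (3.4) and applying Lemma 3.1(c) proves (3.2). $\square$

We also need a lower bound for the last value of $V$.

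**Lemma 3.3.** *For $k\ge600$,*

$$V_{k+1}\ge W_k\big(\langle y^*,w^*\rangle-\|w^*\|-2\mu_{k+1}\big).$$

*Proof.* Omit the index $k+1$. Since $T_{k+1}\ge\theta W_k$ and $N=P+P^{-1}$, Young's inequality gives

$$\begin{aligned}
\frac{V_{k+1}}{W_k}&\ge G(y,z)+\langle p,y-y^*\rangle+\langle p,z-w^*\rangle+\frac\theta2\|p\|_P^2+\frac\theta2\|p\|_{P^{-1}}^2\\
&\ge G(y,z)-\frac{\|y-y^*\|_{P^{-1}}^2+\|z-w^*\|_P^2}{2\theta}.
\end{aligned}$$

Both $y-y^*$ and $z-w^*$ have norm at most $2$. By the Cauchy–Schwarz inequality and the definition of $P$,

$$\|y-y^*\|^2_{P^{-1}}\le2\sqrt\mu\,\|y-y^*\|_y,\qquad\|z-w^*\|_P^2\le\frac2{\sqrt\mu}\|z-w^*\|_y^* .$$

Put $\zeta=\langle\nabla\Phi(y),y-y^*\rangle$. Using $\theta\sqrt\mu=100$, we find

$$\frac{V_{k+1}}{W_k}\ge\langle y^*,w^*\rangle+\mu\Big(\zeta-\frac{\|y-y^*\|_y}{100}\Big)-\Big(\langle y,w^*\rangle+\frac{\|z-w^*\|_y^*}{100}\Big).\tag{3.7}$$

The inequality $\|y^*\|^2\le1$ is equivalent to $\|y-y^*\|^2\le(1-\|y\|^2)(1+\zeta)$. It follows that $\zeta\ge-1$ and

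$$\|y-y^*\|_y^2\le2(1+\zeta)+\zeta^2\le(2+\zeta)^2.$$

So the first parenthesis in (3.7) is at least $-1.01$. By (1.11) and $\|z\|_y^*\le\mu$, the second is at most $\|w^*\|+\mu/100$. $\square$

**Lemma 3.4.** *Let $C=10^7$. For every sequence $(w_i)$, every $k\ge1$ and every $w^*$ with $\|w^*\|\le1$, the average $\bar w=W_k^{-1}\sum_{i\le k}a_iw_i$ satisfies*

$$W_k\big(\|\bar w\|-\|w^*\|\big)\le\sum_{i=1}^ka_i\langle\lambda_i,w_i-w^*\rangle+Ck.\tag{3.8}$$

*Proof.* Choose $y^*$ with $\|y^*\|\le1$ and $\langle y^*,\bar w\rangle=\|\bar w\|$. This is allowed because the algorithm does not depend on $y^*$. Then (3.8) is equivalent to

$$\sum_{i=1}^ka_iG(\lambda_i,w_i)\ge W_k\big(\langle y^*,w^*\rangle-\|w^*\|\big)-Ck.\tag{3.9}$$

For $i\le600$ we have $\lambda_i=w_i$, so $G(\lambda_i,w_i)\ge-\frac14\|y^*-w^*\|^2\ge-1$. This proves (3.9) for $k\le600$, since then $W_k\le Ck$, and $\langle y^*,w^*\rangle\le\|w^*\|$.

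Let $k>600$. Sum (3.2), and use $V_{601}=W_{600}\langle y^*,w^*\rangle\le W_{600}$ and Lemma 3.3. We obtain (3.9) with $Ck$ replaced by

$$2W_{600}+2W_k\mu_{k+1}+\sum_{i=601}^k28\cdot27\cdot10^4\,\frac{i(i+1)(i+2)}{(i-1)^3}.$$

These three terms are at most $8\cdot10^5k$, $2\cdot10^5k$ and $8\cdot10^6k$, respectively. $\square$

Inequality (3.8) holds for every sequence of residuals, so the coupling between the blocks needs no separate estimate. This is why neither the number of blocks nor the conditioning of $B$ enters the constant below.

**Theorem 3.5.** *For every $K\ge1$ and every $u^*\in U$ satisfying (1.5), the output of Algorithm 2 lies in $U$ and satisfies*

$$F(u^{ag}_{K+1})-F(u^*)\le\frac1{(K+1)(K+2)}\Big(\frac92L\|u_1-u^*\|^2+C\sum_{j=1}^mc_jR_j\Big),\qquad C=10^7.$$

*Proof.* We have $u^{ag}_{i+1}-u_i^{md}=\alpha_i(u_{i+1}-u_i)$. Smoothness and convexity of $H$ give

$$\begin{aligned}
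W_iH(u_{i+1}^{ag})\le{}&W_{i-1}H(u_i^{ag})+a_iH(u^*)+a_i\langle\nabla H(u_i^{md}),u_{i+1}-u^*\rangle\\
&+\tfrac12L\alpha_i^2W_i\|u_{i+1}-u_i\|^2 .
\end{aligned}\tag{3.10}$$

Put $w_j^*=(B_ju^*-b_j)/R_j$ and $\lambda_{i,j}=\nabla q_{i,j}(w_{i,j})$. The optimality condition for (2.2) is

$$\langle\nabla H(u_i^{md})+\eta_i(u_{i+1}-u_i),\,u_{i+1}-u^*\rangle+\sum_jc_jR_j\langle\lambda_{i,j},w_{i,j}-w_j^*\rangle\le0.\tag{3.11}$$

Moreover, $a_i\eta_i=9LK\ge L\alpha_i^2W_i$ for $i\le K$, and

$$2\langle u_{i+1}-u_i,u_{i+1}-u^*\rangle=\|u_{i+1}-u_i\|^2+\|u_{i+1}-u^*\|^2-\|u_i-u^*\|^2 .$$

Insert $a_i$ times (3.11) into (3.10) and sum over $i$. Since $W_0=0$,

$$W_K\big(H(u^{ag}_{K+1})-H(u^*)\big)+\sum_jc_jR_j\sum_{i=1}^Ka_i\langle\lambda_{i,j},w_{i,j}-w_j^*\rangle\le\frac{9LK}2\|u_1-u^*\|^2 .$$

Finally, $u^{ag}_{K+1}=W_K^{-1}\sum_ia_iu_{i+1}\in U$. So the weighted average of the residuals of block $j$ is $(B_ju^{ag}_{K+1}-b_j)/R_j$. Since $\|w_j^*\|\le1$, Lemma 3.4 applies to each block. Dividing by $W_K$ completes the proof. $\square$

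The proof allows two variations.

- If (2.2) is solved inexactly, with $u_{i+1}\in U$ and the left side of (3.11) at most $\epsilon$ for every $i$, the bound grows by at most $\epsilon$.
- One may replace the first two terms of (2.2) by $H(u)$ itself, as in ADMM, provided the subproblems have solutions. Convexity of $H$ and Jensen's inequality then replace (3.10). The term with $L$ disappears, and $K$ need not be fixed in advance.

We now show that the penalty cannot simply be a scalar. Consider (1.1) with $H=0$, $U=\mathbb R^n$, scalar blocks and $c_j=1$. A *scalar-penalty scheme* starts at $u_1=0$ and computes

$$u_{i+1}=\arg\min_u\Big\{\frac{\eta_i}2\|u-\tilde u_i\|^2+\langle\ell_i,Bu\rangle+\frac{\rho_i}2\|Bu-b\|^2\Big\},$$

where $\eta_i\ge0$, $\rho_i>0$, and

$$\ell_{i,j}=\varphi_i(B_ju_1-b_j,\dots,B_ju_i-b_j)$$

for an odd function $\varphi_i:\mathbb R^i\to\mathbb R$ common to all blocks. The point $\tilde u_i$ and the output must lie in the span of the iterates computed so far. All these choices may depend arbitrarily on the instance.

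Soft thresholding is odd. So this class contains the methods of [3, 4, 17, 22], applied to the splitting $z=Bu-b$ from $z_1=-b$ and a zero multiplier, with any rule for their scalar parameters.

**Theorem 3.6.** *For every $K\ge1$ there is an instance of this form, with a minimizer $u^*$ satisfying (1.5) for $R_j=4$, on which the output $\bar u$ of every scalar-penalty scheme after $K$ iterations satisfies*

$$F(\bar u)-F(u^*)\ge\frac{\sum_jc_jR_j}{16K}.$$

*Proof.* Let $n=K+1$, write $u=(u^{(1)},\dots,u^{(n)})$, and put $s_l=(u^{(l)}+u^{(l+1)})/\sqrt2$. Take

$$F(u)=|u^{(1)}-1|+\sum_{l=1}^K\Big(|u^{(l+1)}-u^{(l)}|+|s_l-2|+|s_l+2|\Big).$$

Then $F(u)\ge|u^{(n)}-1|+4K$, and $u^*=(1,\dots,1)$ attains the minimum $4K$. All $3K+1$ residuals at $u^*$ are at most $4$ in absolute value. The matrix $B^TB$ is diagonal and positive definite, because

$$(u^{(l+1)}-u^{(l)})^2+2s_l^2=2(u^{(l)})^2+2(u^{(l+1)})^2 .$$

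We claim that $u_i$ is supported on the first $i-1$ coordinates. This holds for $i=1$. Suppose it holds up to $i$. The next iterate solves

$$(\eta_iI+\rho_iB^TB)u_{i+1}=\eta_i\tilde u_i-B^T(\ell_i-\rho_ib).$$

Consider a coordinate $l>i$. Every row of $B$ that involves it has annihilated $u_1,\dots,u_i$. For a difference row, oddness gives $\ell_{i,j}=0$, and $b_j=0$. The other rows come in pairs with equal $B_j$ and opposite $b_j$, and hence opposite $\ell_{i,j}$. Their contributions cancel. Thus coordinate $l$ of the right-hand side vanishes, which proves the claim.

It follows that $\bar u^{(n)}=0$, so the error is at least $1$. On the other hand, $\sum_jc_jR_j=4(3K+1)\le16K$. $\square$

## 4. Applications

### 4.1 Total variation based image reconstruction

Consider (1.2) on a grid of any dimension, with $U=\mathbb R^n$ and $u_1=0$. Given $R\ge\max_j\|(\nabla u^*)_j\|$, Theorem 3.5 yields

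$$F(u^{ag}_{K+1})-F(u^*)=O\Big(\frac{\|A^TA\|\,\|u^*\|^2+c\,nR}{K^2}\Big).$$

An iteration applies $A$ and $A^T$ once and solves one sparse system that does not involve $A$.

The second term of (1.4) is $c\,n\bar R/K$, where $\bar R$ is the root mean square of the numbers $\|(\nabla u^*)_j\|$. For images with intensities in $[0,1]$ on a grid of fixed dimension, the worst-case values of $R$ and $\bar R$ have the same order. On this class the nonsmooth term improves from $O(cn/K)$ to $O(cn/K^2)$.

### 4.2 Separable Lipschitz terms

The bound depends on the blocks only through $\sum_jc_jR_j$. This lets us treat every convex Lipschitz function of a scalar.

**Corollary 4.1.** *Let $F(u)=H(u)+\sum_j\psi_j(B_ju-b_j)$, where each $B_j$ is a row and $\psi_j:\mathbb R\to\mathbb R$ is convex and $c_j$-Lipschitz. Let $u^*\in U$ satisfy (1.5). With $K$ gradients of $H$ and $K$ subproblems of the form (1.3), with diagonal matrices in place of $\rho_i$, one can compute $\bar u\in U$ such that*

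$$F(\bar u)-F(u^*)\le\frac1{K^2}\Big(\frac92L\|u_1-u^*\|^2+(2C+2)\sum_jc_jR_j\Big).$$

*Proof.* Interpolate $\psi_j$ linearly between $K^2+1$ equally spaced nodes $\tau_l$ spanning $[-R_j,R_j]$. Extend the interpolant with slope $-c_j$ on the left and $c_j$ on the right.

The resulting function $\tilde\psi_j$ is convex and dominates $\psi_j$ everywhere. On $[-R_j,R_j]$ it exceeds $\psi_j$ by at most $2c_jR_j/K^2$. Up to an additive constant,

$$\tilde\psi_j(t)=\sum_l\gamma_l|t-\tau_l|,\qquad\gamma_l\ge0,\quad\sum_l\gamma_l=c_j.$$

Apply Theorem 3.5 to the terms with $\gamma_l>0$, using the radius $2R_j$. All quadratics belonging to one row $B_j$ add up to a single scalar quadratic in (2.2). $\square$

The number of local updates per row grows with $K$ here, but the size of the subproblem does not.

### 4.3 Minimum cuts

**Corollary 4.2.** *Let a connected undirected graph have capacities $c_e>0$ and distinct terminals $s,t$. After $K$ weighted Laplacian solves one obtains an $s$–$t$ cut whose capacity exceeds the minimum by at most $C\sum_ec_e/K^2$.*

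*Proof.* Take $H=0$, $U=\{u:u^{(s)}=1,\ u^{(t)}=0\}$, $R_e=1$ and

$$F(u)=\sum_{e=\{a,b\}}c_e|u^{(a)}-u^{(b)}|.$$

Apply Theorem 3.5 with $u^*$ the indicator vector of a minimum cut. For $\tau$ uniform in $(0,1)$, the cut $\{u^{ag}_{K+1}>\tau\}$ has expected capacity at most $F(u^{ag}_{K+1})$. Choose the best threshold. $\square$

With $m$ unit-capacity edges and minimum cut value $F^*$, relative error $\varepsilon$ costs $O(\sqrt{m/(\varepsilon F^*)})$ solves. The accelerated electrical flow method of [11] uses about $\varepsilon^{-1}\sqrt{m/F^*}$. The balance $K=m/K^2$ gives $K=m^{1/3}$, which is essentially the iteration count of the maximum flow algorithm in [9], where each iteration solves a nonlinear flow problem. Cuts can now be computed in almost linear time [2], so the improvement here concerns the number of linear systems.

## 5. Conclusions

For sums of Euclidean norms, the $1/K$ term in accelerated Bregman operator splitting is removed by letting each block choose its own penalty. Given bounds on the residuals at a solution, the whole objective converges at the rate $O(1/K^2)$, with one gradient and one quadratic subproblem per iteration. Scalar-penalty schemes cannot attain this rate, whatever stepsizes they use.

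We have not determined whether a rate better than $1/K$ holds when (1.5) is replaced by a bound on the sum of squares. Nor have we shown that $1/K^2$ is optimal for the nonsmooth term among all methods that solve weighted least squares problems.
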